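# Exact Order of the Smoothing Bias in Parameter Estimation for Non-autonomous Systems with Discontinuous Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing a discontinuous input before fitting a differential equation biases the fitted parameters. For heat-kernel smoothing at scale $\tau$, Gu, Hyun, Jo and Kim bounded this bias by the square root of the $L^2$ error of the input. This gives $\tau^{1/8}$ for step inputs and no rate for general ones. We determine the exact order of the bias for every bounded measurable input that is not an affine function of time, in the worst case over smooth systems. The order is $\rho_\tau^{1/2}$ under their identifiability condition and $\rho_\tau$ at a nondegenerate minimum, where $\rho_\tau$ is built explicitly from the local variance of the input and its heat flux. For step inputs these orders are $\tau^{1/4}$ and $\tau^{1/2}$. For on–off inputs, convergence can be arbitrarily slow. We then give a local correction with bias $O(\tau)$ at nondegenerate minima. It applies to all bounded inputs of input-affine systems and to all on–off inputs of general systems. No linear smoother with the same slope bound has a better worst-case order.

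## 1. Introduction

Learning methods often replace a difficult objective by a smoother one. The minimizer then moves, and the size of this displacement decides how much smoothing is affordable.

An important example is parameter estimation in differential equations driven by abruptly changing signals, such as light exposure, drug dosing or electrical switching. Deep Predictor–Corrector Networks (DePCoN; Gu et al., 2026) replace the input $S$ by its heat-kernel convolutions $S_\tau$ and follow the minimizers $p_\tau$ of the resulting losses. The theorem supporting the method yields

$$|p_\tau-p_{\mathrm o}|\le C\|S_\tau-S\|_{L^2(0,T)}^{1/2},\tag{1}$$

where $p_{\mathrm o}$ minimizes the unsmoothed loss. This bound takes no account of cancellation in $S_\tau-S$.

In this paper, we identify the quantity that governs the bias. We prove matching upper and lower bounds for each input separately, so the result holds with no continuity or bounded-variation hypothesis. It covers inexact data, and both continuous and sampled observations. Table 1 lists some consequences.

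**Table 1.** Bounds on $|p_\tau-p_{\mathrm o}|$ for smooth systems and bounded inputs.

| Setting | Bound (1) | This paper, same identifiability condition | This paper, nondegenerate minimum |
|---|---|---|---|
| Input of bounded variation | $\tau^{1/8}$ | $\tau^{1/4}$ | $\tau^{1/2}$ |
| $L^2$ input error $O(\tau^\gamma)$, $\gamma\le 1/4$ | $\tau^{\gamma/2}$ | $\tau^{\gamma}$ | $\tau^{2\gamma}$ |
| Any input, input-affine system | no rate | $\tau^{1/4}$ | $\tau^{1/2}$ |
| Corrected smoothing, input-affine system or on–off input | not treated | $\tau^{1/2}$ | $\tau$ |

## 2. Related Works

The closest results concern the two smoothing methods designed for this estimation problem. Jo, Josić and Kim (2026) proved that the estimates of HADES-NN converge as a neural approximation of the input improves. Gu et al. (2026, Theorem B.9) treated the heat kernel and obtained (1). We use their setting and their identifiability condition. We know of no sharper rate, and no lower bound, for this estimator.

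In control theory, it is classical that a system affine in one input depends continuously on the primitive of that input (Doss, 1977; Sussmann, 1978). Beauchard, Le Borgne and Marbach (2023, Section 7) give error estimates in terms of this primitive. Higher-order discretizations of affine systems with measurable controls were studied by Grüne and Kloeden (2001) and Veliov (2010). These results concern trajectories or reachable sets of affine systems. Here the dependence on the input may be nonlinear, and the object is the fitted parameter.

Several of our tools are borrowed. The change of variables in Lemma B.6 is a near-identity transformation as in averaging theory (Sanders et al., 2007). The local variance is the mollification commutator of Constantin, E and Titi (1994). Its control of $S_\tau'$ is the reverse Poincaré inequality (Bakry et al., 2014). Bounding the displacement of a minimizer by the Lipschitz constant of the perturbation is standard (Bonnans and Shapiro, 2000, Section 4.4). The affine reformulation for on–off inputs is the convexification used in mixed-integer control (Sager et al., 2012). The extreme-point step in Theorem D.2 is familiar from discrepancy theory (Beck and Fiala, 1981).

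## 3. Main Results

### 3.1. Limits of the Existing Error Bound

Let $L$ and $L_\tau$ be the unsmoothed and smoothed losses on the parameter set $P$ (Section 4.1). Put $\delta_\tau=\sup_P|L_\tau^{1/2}-L^{1/2}|$. Under Assumption B.2 below, Gu et al. prove $|p_\tau-p_{\mathrm o}|\le C\delta_\tau^{1/2}$ and $\delta_\tau\le C\|S_\tau-S\|_{L^2}$.

The statement of their theorem displays $C\delta_\tau$, whereas its proof and its outline give $C\delta_\tau^{1/2}$. Example C.3 shows that the square root is necessary. An improvement under this assumption must therefore come from a finer analysis of the dynamics.

### 3.2. A Bias Modulus for Arbitrary Measurable Inputs

The relevant quantity is

$$\rho_\tau=\tau+\ell_\tau+\kappa\,\mathcal E_\tau .\tag{2}$$

Here $\ell_\tau$ is the net input mass that smoothing carries across the initial time or a sampling time. The term $\mathcal E_\tau$ is a weighted integral of the local variance of the input. Both are defined in Section 4.2. The switch $\kappa$ is $0$ if the vector field is affine in the input and $1$ otherwise.

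Our main result, **Theorem B.8**, holds for every bounded measurable input and every $C^4$ system:

$$|p_\tau-p_{\mathrm o}|\le\begin{cases}C\rho_\tau^{1/2}&\text{under the identifiability condition of Gu et al.},\\ C\rho_\tau&\text{at a nondegenerate minimum}.\end{cases}\tag{3}$$

If the data cannot be fitted exactly, their condition already implies the second bound.

Compared with Gu et al., we require a bounded input and more derivatives of the vector field. We do not require a global Lipschitz bound, which fails for Lotka–Volterra models, or invertible Hessians along the branch $p_\tau$. The remark ending Appendix B records what holds under their regularity assumptions.

### 3.3. Optimality for Each Individual Input

Fix any bounded input that is not an affine function of time. **Theorem C.1** constructs systems, independent of $\tau$, on which the bounds (3) are reversed for all small $\tau$. This holds for both losses and both values of $\kappa$. Thus (3) is the exact worst-case order for that input.

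For an input of bounded variation with an interior jump, the exact orders over general systems are $\tau^{1/4}$ and $\tau^{1/2}$. No rate holds for all on–off inputs (Corollary C.2). In contrast, $\rho_\tau=O(\tau^{1/2})$ for every input when $\kappa=0$.

### 3.4. First-Order Accuracy by Flux Correction

The term $\ell_\tau$ can be removed by adding finitely many explicit bumps to $S_\tau$ (Section 4.3). For input-affine systems, **Theorem D.1** then gives (3) with $\rho_\tau$ replaced by $\tau$, however irregular the input is. Every system with a two-valued input has an input-affine reformulation, so the theorem also repairs the arbitrarily slow examples.

**Theorem D.2** shows that order $\tau$ is optimal among all linear smoothers whose outputs have slope $O(\tau^{-1/2})$. In particular, higher-order kernels cannot improve the worst case.

## 4. Methodology

### 4.1. Description of the system and its losses

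Given $S:[0,T]\to\mathbb R$ and $p\in P\subset\mathbb R^{d_p}$, let $y(\cdot;p)$ be the absolutely continuous solution of

$$y'=F(y,p,S(t)),\qquad y(0)=y_0\in\mathbb R^{d_y}.\tag{4}$$

The system is *input-affine* if $F(y,p,v)=F_0(y,p)+vF_1(y,p)$. For data $y_{\mathrm o}$, set

$$L(p)=\int|y(t;p)-y_{\mathrm o}(t)|^2\,\mu(dt).$$

We consider two choices of $\mu$, each with a set of nodes $\mathcal N$.

- *Continuous loss:* $\mu$ is Lebesgue measure on $[0,T]$, and $\mathcal N=\{0\}$.
- *Sampled loss:* $\mu$ is the uniform probability measure on $0=t_1<\dots<t_{N_{\mathrm o}}=T$, and $\mathcal N=\{t_1,\dots,t_{N_{\mathrm o}}\}$.

### 4.2. Construction of the bias modulus from the heat kernel

Extend $S$ by zero, and put $K_\tau(u)=(4\pi\tau)^{-1/2}e^{-u^2/4\tau}$ and $S_\tau=K_\tau*S$. Replacing $S$ by $S_\tau$ in (4) defines $y_\tau$ and $L_\tau$. We write $p_{\mathrm o}$ and $p_\tau$ for any global minimizers of $L$ and $L_\tau$ on $P$.

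The *local variance* and the *flux* are

$$V_\tau(t)=\int K_\tau(u)\big(S(t+u)-S_\tau(t)\big)^2du,\qquad \Phi_\tau(t)=\int_{-\infty}^t(S_\tau-S).$$

Since $V_\tau=K_\tau*(S^2)-S_\tau^2$, its integral over $\mathbb R$ is $\|S\|_{L^2}^2-\|S_\tau\|_{L^2}^2$, the energy dissipated by the heat flow. The terms in (2) are

$$\ell_\tau=\max_{s\in\mathcal N}|\Phi_\tau(s)|,\qquad \mathcal E_\tau=\int_0^T\mu\big((t,T]\big)\,V_\tau(t)\,dt .$$

### 4.3. Construction of the flux-corrected input

Fix $\zeta\in C_c^\infty(-1,1)$ with $\zeta(0)=1$, and define

$$\widetilde S_\tau(t)=S_\tau(t)-\frac1{\sqrt\tau}\sum_{s\in\mathcal N}\Phi_\tau(s)\,\zeta'\Big(\frac{t-s}{\sqrt\tau}\Big).\tag{5}$$

This function is smooth, is linear in $S$, and does not depend on the model.

If $S$ takes only two values $v_0\ne v_1$ on $[0,T]$, we first replace $F$ by

$$F(y,p,v_0)+\frac{v-v_0}{v_1-v_0}\big(F(y,p,v_1)-F(y,p,v_0)\big).\tag{6}$$

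This field is input-affine and gives the same unsmoothed trajectories and loss.

## 5. Conclusion

Up to order $\tau$, the bias of heat-kernel smoothing has two sources. Mass crosses the nodes, and a nonlinear system reacts to the variance that smoothing removes. Together they give the exact worst-case order for each input. Both can be eliminated for input-affine systems and on–off inputs.

Like the theorem of Gu et al., our results concern global minimizers and do not describe the training of the predictor network. We leave open whether nonlinear smoothers can beat order $\tau$.

## Appendix A. Preliminaries

### A.1. Notation

All estimates are for sufficiently small $\tau>0$, and $h=\sqrt\tau$. The positive constants $C,c$ and those in $O(\cdot)$ are independent of $\tau$, $t\in[0,T]$ and $p\in P$. We often drop the index $\tau$ from $K,V,\Phi,\rho$.

### A.2. Function spaces and solutions

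We write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. On $[0,T]$ we put $\|\phi\|_{\rm Lip}=\|\phi\|_\infty+\|\phi'\|_\infty$.

We use the standard theory for $C^1$ vector fields with bounded measurable inputs (Sontag, 1998, Chapter 2 and Appendix C). Solutions are unique. The initial values and parameters for which they exist on $[0,T]$ form an open set. On this set the solution is a $C^1$ function of these data in the supremum norm, and its derivative solves the variational equation.

## Appendix B. Convergence rate of $p_\tau$ as $\tau\to0^+$

**Aim.** We prove (3). The trajectory error consists of a multiple of the flux and a remainder. The flux oscillates, so its effect on the loss is much smaller than its size.

**Assumption B.1 (Regularity).** The set $P$ is compact and convex, $S$ is measurable with $|S|\le M$, and $F\in C^4$. The solution of (4) exists on $[0,T]$ for every $p\in P$. The data $y_{\mathrm o}$ are Lipschitz.

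The last condition is automatic for exact data. For sampled data it can be arranged by interpolation.

**Assumption B.2 (Identifiability; Gu et al., 2026, Assumption B.3).** For some $c>0$ and all $p\in P$,
$$L^{1/2}(p)\ge L^{1/2}(p_{\mathrm o})+c|p-p_{\mathrm o}|^2 .$$

**Assumption B.3 (Nondegenerate minimum).** For some $c>0$ and all $p\in P$,
$$L(p)\ge L(p_{\mathrm o})+c|p-p_{\mathrm o}|^2 .$$

Assumption B.3 holds when the minimizer is unique and has a positive definite Hessian. If $L(p_{\mathrm o})>0$, it follows from Assumption B.2 by squaring.

The argument has four steps.

**Step B.1 (Control by the variance).** The local variance bounds the flux, the slope of $S_\tau$ and the input error (Lemma B.4).

**Step B.2 (Expansion of trajectories).** A change of variables isolates the flux in the trajectory error (Lemmas B.5 and B.6).

**Step B.3 (Comparison of losses).** The losses differ by $O(\rho_\tau)$ in $C^1(P)$ (Corollary B.7).

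**Step B.4 (Displacement of minimizers).** This settles the nondegenerate case. A further cancellation handles Assumption B.2 (Theorem B.8).

**Lemma B.4.** Let $|S|\le M$.

(i) There is a function $R$ with $R'=\Phi$ and $|R|\le M\tau$ such that, pointwise,
$$V\le M^2,\quad |\Phi|\le\sqrt{\pi\tau V},\quad |S_\tau'|\le\sqrt{V/(2\tau)},\quad |R-\tau S_\tau|\le\tau\sqrt V .$$
Moreover, $R/\tau\to S$ in $L^2(\mathbb R)$.

(ii) Let $q(t)=\int_0^t\big(V+(S_\tau-S)^2\big)$. Then $q(T)\to0$, and
$$\int q\,d\mu+q(T)^2+h\,q(T)\le C(\tau+\mathcal E_\tau).$$

*Proof.* (i) Define
$$k(u)=\operatorname{sgn}(u)\int_{|u|}^\infty K(s)\,ds,\qquad j(u)=\int_{|u|}^\infty(s-|u|)K(s)\,ds .$$
As distributions, $k'$ is the unit mass at $0$ minus $K$, and $j'=-k$. Hence
$$\Phi(t)=\int k(u)S(t+u)\,du,\tag{7}$$
because both sides have derivative $S_\tau-S$ and vanish at $-\infty$. The function $R(t)=\int j(u)S(t+u)\,du$ satisfies $R'=\Phi$.

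For $s\ge0$ we have $K(|u|+s)\le K(u)e^{-s^2/4\tau}$, so $|k|\le\sqrt{\pi\tau}\,K$. Also $\int j=\tau$ and
$$0\le j(u)\le\int_{|u|}^\infty sK(s)\,ds=2\tau K(u).$$
Thus $|R|\le M\tau$, the kernels $j/\tau$ form an approximate identity, and $|j-\tau K|\le\tau K$.

If a kernel $m$ has integral zero, we may subtract the constant $S_\tau(t)$ and apply Cauchy–Schwarz:
$$\Big|\int m(u)S(t+u)\,du\Big|\le\Big(\int m^2/K\Big)^{1/2}V(t)^{1/2}.$$
The choices $m=k$, $m(u)=uK(u)/(2\tau)$ and $m=j-\tau K$ give the three bounds. Finally, $V\le K*(S^2)\le M^2$.

(ii) Since $S_\tau\to S$ in $L^2(\mathbb R)$, the energy identity of Section 4.2 gives $q(T)\to0$.

Let $I$ be an interval with $h\le|I|\le2h$. For $r,s\in I$, part (i) gives
$$|S_\tau(r)-S_\tau(s)|^2\le|I|\int_I\frac V{2\tau}\le\frac1h\int_IV .$$
Moreover $K(r-s)\ge c/h$, so $\int_I(S(r)-S_\tau(s))^2dr\le ChV(s)$. Therefore
$$\int_I(S-S_\tau)^2\le ChV(s)+4\int_IV .$$
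Averaging over $s\in I$ yields $\int_I(S-S_\tau)^2\le C\int_IV$.

For $t\ge h$, partition $[0,t]$ into such intervals to get $q(t)\le C\int_0^tV$. The times $t<h$ contribute $O(\tau)$ to $\int q\,d\mu$ for the continuous loss. For the sampled loss they contribute nothing once $h\le t_2$. Fubini's theorem now gives $\int q\,d\mu\le C(\tau+\mathcal E_\tau)$.

For the continuous loss, $q(T)^2=2\int_0^Tqq'\le C\int q\,d\mu$, since $q'$ is bounded. For the sampled loss, $q(T)$ is bounded and at most $N_{\mathrm o}\int q\,d\mu$. Lastly, $hq(T)\le\tau+q(T)^2$. ∎

**Lemma B.5.** Let $\kappa\in\{0,1\}$. Suppose $\psi:[0,T]\times[-M,M]\to\mathbb R$ satisfies $|\psi|\le B$ and
$$|\psi(s,v)-\psi(\bar s,\bar v)|\le B\big(|s-\bar s|+\kappa|v-\bar v|\big).$$
Then
$$\Big|\int_0^t\psi(s,S_\tau(s))\,\Phi(s)\,ds\Big|\le CB\big(\tau+\kappa h\,q(t)\big).$$

*Proof.* Split $\Phi=\tau S_\tau'+(R-\tau S_\tau)'$.

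Let $\Psi(s,v)=\int_0^v\psi(s,\bar v)\,d\bar v$. The Lipschitz function $s\mapsto\Psi(s,S_\tau(s))$ is bounded by $BM$. Its derivative differs from $\psi(s,S_\tau)S_\tau'$ by at most $BM$ almost everywhere. So the first part contributes at most $BM(2+T)\tau$.

For the second part, integrate by parts and use Lemma B.4(i). The boundary terms total at most $2BM\tau$. The remaining integral is at most
$$B\int_0^t(1+\kappa|S_\tau'|)\,\tau\sqrt V\le BMT\tau+B\kappa h\int_0^tV.\qquad∎$$

**Lemma B.6.** Let $A(x,v)$ be a $C^3$ vector field that vanishes for $x$ outside a compact set. Let $\kappa\in\{0,1\}$, and suppose that $A$ is affine in $v$ if $\kappa=0$. Put $g=\partial_vA$. If $x'=A(x,S)$, $x_\tau'=A(x_\tau,S_\tau)$ and $x_\tau(0)=x(0)$, then
$$x_\tau(t)-x(t)=\Phi(t)\,g\big(x(t),S_\tau(t)\big)+O\big(\tau+|\Phi(0)|+\kappa q(t)\big).\tag{8}$$
The implied constant depends only on $A$, $M$ and $T$.

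*Proof.* Functions written without arguments are evaluated at $(x_\tau,S_\tau)$. Set $z=x_\tau-\Phi g$. Almost everywhere,
$$z'=A-\Phi'g-\Phi\,g_xA-\Phi S_\tau'\,g_v .$$
The last term is $O(\kappa V)$ by Lemma B.4(i).

We have $S=S_\tau-\Phi'$ and $|\Phi|\le Ch$. Taylor expansion, first in $v$ and then in $x$, gives
$$\begin{aligned}A(z,S)&=A(z,S_\tau)-\Phi'g(z,S_\tau)+O(\kappa|\Phi'|^2)\\&=A-\Phi A_xg-\Phi'g+\Phi\Phi'\,g_xg+O(\tau+\kappa|\Phi'|^2).\end{aligned}$$
With $b=A_xg-g_xA$, it follows that
$$z'-A(z,S)=\Phi\,b-\Phi\Phi'\,g_xg+O(\tau+\kappa q').\tag{9}$$

If $A=f(x)+vg(x)$, then $b=f_xg-g_xf$ and $g_xg$ are independent of $v$. Since $x_\tau$ is uniformly Lipschitz, Lemma B.5 applies to the components of $b(x_\tau(s),v)$ for either value of $\kappa$. It gives $\int_0^t\Phi b=O(\tau+\kappa q(t))$.

Next write $\Phi\Phi'=(\Phi^2/2)'$ and integrate by parts:
$$\Big|\int_0^t\Phi\Phi'\,g_xg\Big|\le C\tau+C\int_0^t\Phi^2(1+\kappa|S_\tau'|)\le C\big(\tau+\kappa q(t)\big).$$
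Integrating (9) therefore yields
$$|z(t)-x(t)|\le C\big(|\Phi(0)|+\tau+\kappa q(t)\big)+C\int_0^t|z-x| .$$
As $q$ is nondecreasing, Grönwall's inequality removes the last integral. Finally,
$$|\Phi|\,|g(x_\tau,S_\tau)-g(x,S_\tau)|\le Ch\big(h+|z-x|\big),$$
which proves (8). ∎

We apply the lemma to $x=(y,Z,p)$ with $Z=\partial_py$. The vector field
$$A(x,v)=\big(F,\;F_yZ+F_p,\;0\big)$$
is $C^3$, and it is affine in $v$ when $F$ is. The unsmoothed trajectories with $p\in P$ lie in a compact set. Multiply $A$ by a smooth cutoff in $x$ that equals $1$ near this set. By (8), $x_\tau\to x$ uniformly in $t$ and $p$, so the cutoff is inactive for small $\tau$.

Consequently $y_\tau$ exists on $[0,T]$. With $e=y_\tau-y$, expansion (8) holds uniformly in $p$ for
$$\varepsilon:=x_\tau-x=(e,\partial_pe,0).$$

**Corollary B.7.** Under Assumption B.1, for all $p\in P$ and all Lipschitz $\phi$,
$$\|\varepsilon\|_\infty^2\le C\rho,\qquad|\langle\phi,\varepsilon\rangle_\mu|\le C\rho\,\|\phi\|_{\rm Lip},\tag{10}$$
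$$|L_\tau-L|+|\nabla L_\tau-\nabla L|\le C\rho .\tag{11}$$
For the sampled loss, also $\|\varepsilon\|_\mu\le C\rho$.

*Proof.* By (8), $\|\varepsilon\|_\infty\le C(h+\kappa q(T))$. Lemma B.4(ii) gives the first bound in (10).

For the sampled loss, (8) gives $|\varepsilon(t_i)|\le C(\tau+\ell_\tau+\kappa q(T))\le C\rho$. This proves the last assertion and the second bound in (10).

For the continuous loss, the remainder in (8) has $L^1$ norm $O(\rho)$. Apply Lemma B.5 with $\psi(t,v)=\phi(t)\cdot g(x(t),v)$. The leading term then contributes at most $C\|\phi\|_{\rm Lip}(\tau+\kappa hq(T))\le C\rho\|\phi\|_{\rm Lip}$.

Finally,
$$L_\tau-L=2\langle y-y_{\mathrm o},e\rangle_\mu+\|e\|_\mu^2,$$
$$\tfrac12\partial_{p_i}(L_\tau-L)=\langle\partial_{p_i}y,e\rangle_\mu+\langle y-y_{\mathrm o},\partial_{p_i}e\rangle_\mu+\langle e,\partial_{p_i}e\rangle_\mu .$$
The functions $y-y_{\mathrm o}$ and $\partial_{p_i}y$ have bounded Lipschitz norms, so (10) implies (11). ∎

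**Theorem B.8 (Main theorem).** Let Assumption B.1 hold. For either loss and all sufficiently small $\tau$, every global minimizer $p_\tau$ of $L_\tau$ satisfies the following.

(i) *Without identifiability,* $\;0\le L(p_\tau)-L(p_{\mathrm o})\le C\rho_\tau$.

(ii) *Under Assumption B.2,* $\;L^{1/2}(p_\tau)-L^{1/2}(p_{\mathrm o})\le C\rho_\tau$ and $|p_\tau-p_{\mathrm o}|\le C\rho_\tau^{1/2}$.

(iii) *Under Assumption B.3,* $\;|p_\tau-p_{\mathrm o}|\le C\rho_\tau$.

*Proof.* Write $\Delta=p_\tau-p_{\mathrm o}$. Minimality, convexity of $P$ and (11) give
$$L(p_\tau)-L(p_{\mathrm o})\le(L-L_\tau)(p_\tau)-(L-L_\tau)(p_{\mathrm o})\le C\rho|\Delta| .$$
This proves (i) and (iii).

In (ii), the first bound implies the second. If $L(p_{\mathrm o})>0$, the first bound follows from (i). If $L(p_{\mathrm o})=0$ and the loss is sampled, then
$$L^{1/2}(p_\tau)\le L_\tau^{1/2}(p_\tau)+\|e(p_\tau)\|_\mu\le\|e(p_{\mathrm o})\|_\mu+\|e(p_\tau)\|_\mu\le C\rho .$$

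It remains to treat the continuous loss with $y_{\mathrm o}=y(\cdot;p_{\mathrm o})$. Put $D=y(\cdot;p_\tau)-y_{\mathrm o}$ and $r=\|D\|_\mu$. Assumption B.2 says that $|\Delta|^2\le Cr$, and we must show that $r\le C\rho$.

*Comparison of norms.* By Grönwall's inequality and the differential equation, $p\mapsto x(\cdot;p)$ is Lipschitz for the norm $\|\cdot\|_{\rm Lip}$. Integrating $Z$ along the segment from $p_{\mathrm o}$ to $p_\tau$ gives
$$\|D-Z(\cdot;p_{\mathrm o})\Delta\|_{\rm Lip}\le C|\Delta|^2 .$$
The columns of $Z(\cdot;p_{\mathrm o})$ span a finite-dimensional space, on which $\|\cdot\|_{\rm Lip}$ and $\|\cdot\|_\mu$ are equivalent. Hence
$$\|D\|_{\rm Lip}\le C(r+|\Delta|^2)\le Cr .\tag{12}$$

Let $G=\|e(p_{\mathrm o})\|_\mu^2-\|e(p_\tau)\|_\mu^2$. Expanding $L_\tau(p_\tau)\le L_\tau(p_{\mathrm o})$ and using (10) and (12), we obtain
$$r^2\le-2\langle D,e(p_\tau)\rangle_\mu+G\le C\rho r+G .\tag{13}$$
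We claim that
$$|G|\le C\big(\rho r+\rho^{3/2}|\Delta|\big).\tag{14}$$

*Proof of (14) for $\kappa=1$.* By (8) and Lemma B.4,
$$\|\varepsilon\|_\mu^2\le C\Big(\tau q(T)+\rho^2+q(T)\int q\,d\mu\Big)\le C\rho^{3/2}.$$
So the gradient of $p\mapsto\|e(p)\|_\mu^2$ is $O(\rho^{3/2})$, which gives (14).

*Proof of (14) for $\kappa=0$.* Write $F=F_0+vF_1$ and define
$$\alpha=F_1(y(\cdot;p_\tau),p_\tau)-F_1(y_{\mathrm o},p_{\mathrm o}),\qquad\beta=F_0(y(\cdot;p_\tau),p_\tau)-F_0(y_{\mathrm o},p_{\mathrm o}).$$
Then $D'=\alpha S+\beta$ and $\|\alpha\|_{\rm Lip}+\|\beta\|_{\rm Lip}\le C|\Delta|$.

The $Z$-component of (8) reads $\partial_pe=\Phi\,\partial_p[F_1(y(\cdot;p),p)]+O(\rho)$. Integrating along the segment gives
$$e(p_\tau)-e(p_{\mathrm o})=\alpha\Phi+O(\rho|\Delta|).$$
Since $k$ is odd, (7) yields
$$\alpha(t)\Phi(t)=\int k(u)\big[\alpha(t)S(t+u)+\beta(t)\big]du .$$
For almost every $u$ with $t+u\in[0,T]$, the bracket equals $D'(t+u)+O(|\Delta||u|)$. By (12) it is $O(r+|\Delta||u|)$. When $t+u\notin[0,T]$, it is $O(|\Delta|)$. For fixed $u$, this second case occurs on a set of $t\in[0,T]$ of measure at most $|u|$. Therefore
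$$\|\alpha\Phi\|_{L^1(0,T)}\le C\int|k(u)|\,(r+|\Delta||u|)\,du\le C(hr+\tau|\Delta|).\tag{15}$$
Here (8) also gives $\|e\|_\infty\le Ch$, so
$$|G|\le Ch\,\|e(p_\tau)-e(p_{\mathrm o})\|_{L^1}\le Ch\,(hr+\rho|\Delta|).$$
As $h^2\le\rho$, this proves (14).

Combining (13), (14) and $|\Delta|\le Cr^{1/2}$ gives $r^2\le C(\rho r+\rho^{3/2}r^{1/2})$. If $r\ge\rho$, the right side is at most $2C\rho r$. In every case $r=O(\rho)$. ∎

**Corollary B.9.** Let $S$ be bounded. If $\kappa=0$, then $\rho_\tau=O(\tau^{1/2})$. If $\|S_\tau-S\|_{L^2(0,T)}=O(\tau^\gamma)$ with $0<\gamma\le1/4$, then $\rho_\tau=O(\tau^{2\gamma})$ for both values of $\kappa$. Inputs of bounded variation satisfy this with $\gamma=1/4$.

*Proof.* Lemma B.4 gives $\ell_\tau\le Ch$, which proves the first claim.

At distance $u>0$ from $[0,T]$ we have $|S_\tau|\le Mk(u)$, and $\|k\|_{L^2}=O(\tau^{1/4})$. So the hypothesis of the second claim holds in $L^2(\mathbb R)$. It extends to all $\tau>0$ because the norm is bounded.

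For $a>0$,
$$1-e^{-2a}\le C\sum_{n\ge0}2^{-n}\big(1-e^{-2^na}\big)^2 .$$
To see this, keep the term $n=0$ if $a\ge1$, and the term with $1\le2^na<2$ otherwise. Taking $a=\tau\xi^2$ and applying Plancherel's theorem gives
$$\mathcal E_\tau\le C\int_{\mathbb R}V\le C\sum_{n\ge0}2^{-n}\|S_{2^n\tau}-S\|_{L^2(\mathbb R)}^2\le C\tau^{2\gamma}.$$

For bounded variation, $\|S(\cdot+u)-S\|_{L^2}^2\le C|u|$. Minkowski's inequality then gives $\gamma=1/4$. ∎

**Remark.** Suppose, as Gu et al. do, that $F$ is globally Lipschitz in $y$ and $v$, with no higher derivatives and with $S$ possibly unbounded. Grönwall's inequality gives $\|e\|_\infty\le C\|S_\tau-S\|_{L^1(0,T)}$, hence the same bound for $\delta_\tau$. Under Assumption B.2, $c|\Delta|^2\le2\delta_\tau$. Thus (1) holds with the $L^1$ norm. This elementary observation already gives the entry $\tau^{1/4}$ in the first row of Table 1.

## Appendix C. Lower Bounds

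We construct a system whose fitted parameters record the three terms of $\rho_\tau$. Two integrations by parts and Lemma B.4 show that, for $\phi\in C^2[0,T]$,
$$\int_0^T\phi\,(S_\tau-S)=\big[\phi\Phi-\phi'R\big]_0^T+\int_0^T\phi''R=\big[\phi\Phi\big]_0^T+O(\tau).\tag{16}$$

**Theorem C.1.** Fix either loss and $\kappa\in\{0,1\}$. Let $S$ be bounded and measurable, and not almost everywhere equal on $[0,T]$ to a polynomial of degree at most one. There are two $C^\infty$ systems with exact data, satisfying Assumption B.1 and input-affine if $\kappa=0$, with the following properties for all small $\tau$.

(i) The first satisfies Assumption B.3, and $|p_\tau-p_{\mathrm o}|\ge c\rho_\tau$.

(ii) The second satisfies Assumption B.2, and every minimizer obeys $|p_\tau-p_{\mathrm o}|\ge c\rho_\tau^{1/2}$.

*Proof.* *Construction.* The distribution $S''$ is nonzero on $(0,T)$. Choose $\chi\in C_c^\infty(0,T)$ with $\int\chi''S\ne0$.

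For the continuous loss, let $W(t)=(T^2-t^2)/2$, let $m=1$, and let $\varphi_1$ be a multiple of $t$. For the sampled loss, let $W=1$, let $m=N_{\mathrm o}-1$, and let $\varphi_1,\dots,\varphi_m$ be multiples of the Lagrange polynomials on $\mathcal N$ associated with $t_2,\dots,t_{N_{\mathrm o}}$. In both cases $\varphi_i(0)=0$, and we normalize the $\varphi_i$ to be orthonormal in $L^2(\mu)$.

Extend $\chi/W$ by zero, and put
$$a(t,v)=\Big(\frac{\chi(t)}{W(t)}\,v,\;\;v,\;\;(T-t)v,\;\;\kappa v^2\Big).$$
Consider the state $(s,\eta)\in\mathbb R\times\mathbb R^4$, starting from zero, with
$$s'=1,\qquad\eta'=a(s,S)+\sum_{i=1}^m\varphi_i'(s)\,p_i,\qquad p_i\in\mathbb R^4 .$$
Let $P$ be the closed unit ball of $\mathbb R^{4m}$, and generate the data with $p_{\mathrm o}=0$. Then $L(p)=|p|^2$ and $L_\tau(p)=|p+\theta|^2+\text{const}$, where
$$\theta_i=\int\varphi_i(t)\int_0^t\big[a(u,S_\tau(u))-a(u,S(u))\big]du\;\mu(dt).$$
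Since $\theta\to0$, we have $p_\tau=-\theta$ for small $\tau$.

For both losses, $\theta_m$ is a fixed nonzero multiple of
$$J=(J_1,\dots,J_4)=\int_0^TW(t)\big[a(t,S_\tau(t))-a(t,S(t))\big]dt .$$

*The term $\tau$.* By (16) and Lemma B.4(i), $J_1=\int\chi''R=\tau\int\chi''S+o(\tau)$. Hence $\tau\le C|\theta|$.

*The flux.* For the continuous loss, (16) gives $J_2=-W(0)\Phi(0)+O(\tau)$. For the sampled loss, it gives $J_3=-T\Phi(0)+O(\tau)$. In that case the second component of $\theta_i$ is also a fixed nonzero multiple of $\Phi(t_{i+1})-\Phi(0)$. So in both cases $\ell_\tau\le C(|\theta|+\tau)$.

*The variance.* Let $\kappa=1$, and let $\Phi^{(2)}$ be the flux of the nonnegative input $S^2$. Formula (7) shows that $\Phi^{(2)}(0)\ge0\ge\Phi^{(2)}(T)$. Since $S^2-S_\tau^2=V-(K*(S^2)-S^2)$, applying (16) to $S^2$ gives
$$-J_4=\int_0^TWV-\big[W\Phi^{(2)}\big]_0^T+O(\tau)\ge\int_0^TWV-C\tau .$$
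As $W(t)\ge c\,\mu((t,T])$, we get $\mathcal E_\tau\le C(|\theta|+\tau)$.

The three estimates give $\rho_\tau\le C|\theta|$, which proves (i).

*The second system.* Identify $\mathbb R^{4m}$ with $\mathbb C^{2m}$. In the vector field, replace each complex coordinate $z_l$ of $p$ by $z_l^2$. Now
$$L^{1/2}(p)=\Big(\sum_l|z_l|^4\Big)^{1/2}\ge(2m)^{-1/2}|p|^2,$$
so Assumption B.2 holds. For small $\tau$, the coordinatewise square of any minimizer equals $-\theta$. Thus $|p_\tau|^2\ge|\theta|\ge c\rho_\tau$. ∎

A cutoff outside a large ball makes these vector fields globally Lipschitz and changes no loss. The lower bounds therefore also apply within the regularity class of Gu et al.

**Corollary C.2.** Let $\kappa=1$.

(i) If $S$ has bounded variation and a jump in $(0,T)$, then $c\sqrt\tau\le\rho_\tau\le C\sqrt\tau$.

(ii) Let $\omega$ be positive with $\omega(\tau)\to0$ as $\tau\to0^+$. There are a $\{0,1\}$-valued input and a system satisfying Assumptions B.1 and B.3 such that
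$$\limsup_{\tau\to0^+}\frac{|p_\tau-p_{\mathrm o}|}{\omega(\tau)}=\infty .$$

*Proof.* (i) Let the jump be at $s$. For $|t-s|\le h$, the density $K(\cdot-t)$ gives mass at least $c$ to each of $(s-h,s)$ and $(s,s+h)$. On these intervals $S$ is close to two distinct limits. Hence $V(t)\ge c$, and $\mathcal E_\tau\ge ch$. The upper bound is Corollary B.9.

(ii) Take disjoint intervals $I_n\subset[0,T/2]$ of positive length. Choose $\tau_n\to0$ so that $\omega(\tau_n)\le|I_n|/n$ and $|I_n|/\sqrt{\tau_n}$ is an even integer. On $I_n$, let $S$ alternate between $0$ and $1$ on cells of length $\sqrt{\tau_n}$. Set $S=0$ elsewhere.

Each point of $I_n$ has a full cell of each value within distance $2\sqrt{\tau_n}$. Thus $V_{\tau_n}=S_{\tau_n}(1-S_{\tau_n})\ge c$ on $I_n$, with $c$ independent of $n$. Hence $\mathcal E_{\tau_n}\ge c|I_n|\ge cn\,\omega(\tau_n)$. Now apply Theorem C.1(i). ∎

**Example C.3.** Take $y'=S+p^2$, $S=\mathbf 1_{[0,T/2]}$, $P=[-1,1]$, exact data from $p_{\mathrm o}=0$, and the continuous loss. Then $L^{1/2}(p)=(T^3/3)^{1/2}p^2$, so Assumption B.2 holds. Since $e=\Phi-\Phi(0)$, we have $\delta_\tau=O(\sqrt\tau)$.

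By (7), $\Phi(0)=\sqrt{\tau/\pi}+O(\tau)$. Minimizing $L_\tau$ and using (16) gives
$$p_\tau^2=-\frac3{T^3}\int_0^T\frac{T^2-t^2}{2}\,(S_\tau-S)\,dt=\frac3{2T}\sqrt{\frac\tau\pi}+O(\tau).$$
Thus $|p_\tau-p_{\mathrm o}|\ge c\,\delta_\tau^{1/2}$, and a bound $C\delta_\tau$ fails.

## Appendix D. Error Estimate for Flux Correction

We first transfer Theorem B.8 to the input (5). We then show that the resulting order is optimal among linear smoothers.

**Theorem D.1.** Let Assumption B.1 hold. Suppose that $F$ is input-affine, or that $S$ is two-valued and $F$ is replaced by (6). Let $\widetilde p_\tau$ minimize the loss computed with $\widetilde S_\tau$. Then Theorem B.8 holds for $\widetilde p_\tau$ with $\rho_\tau$ replaced by $\tau$. In particular,
$$|\widetilde p_\tau-p_{\mathrm o}|\le C\tau^{1/2}\ \text{ under Assumption B.2},\qquad|\widetilde p_\tau-p_{\mathrm o}|\le C\tau\ \text{ under Assumption B.3}.$$
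The last estimate depends on the input and data only through $M$, a bound on the trajectories, $\|y_{\mathrm o}\|_{\rm Lip}$ and the constant in Assumption B.3. Moreover, $\|\widetilde S_\tau'\|_\infty\le C\tau^{-1/2}\|S\|_\infty$ with $C$ independent of $S$.

*Proof.* Put
$$\widetilde\Phi(t)=\Phi(t)-\sum_{s\in\mathcal N}\Phi(s)\,\zeta\big((t-s)/h\big).$$
Then $\widetilde\Phi'=\widetilde S_\tau-S$. Once $h$ is smaller than the gaps between nodes, $\widetilde\Phi$ vanishes on $\mathcal N$. Lemma B.4(i) gives the slope bound, and also
$$\|\widetilde S_\tau\|_\infty\le CM,\qquad\|\widetilde\Phi\|_\infty\le CMh,\qquad\|\widetilde\Phi-\Phi\|_{L^1}\le CM\tau .\tag{17}$$

We follow Appendix B with $\kappa=0$. In Lemma B.5, $\psi$ is then independent of $v$. By the last bound in (17), that lemma holds for $\widetilde\Phi$.

For $\kappa=0$, the proof of Lemma B.6 uses only Lemma B.5, boundedness of the inputs, the identity $\Phi'=S_\tau-S$ and the bound $|\Phi|\le Ch$. All four hold for the corrected pair. Since $\widetilde\Phi(0)=0$, the corrected trajectory satisfies
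$$\widetilde x_\tau-x=\widetilde\Phi\,g(x)+O(\tau).$$
Corollary B.7 follows with $\rho=\tau$, because $\widetilde\Phi$ vanishes at the nodes. Its constants depend only on the listed quantities.

The only other property of $\Phi$ used in Theorem B.8 is (15). By (17), $\|\alpha(\widetilde\Phi-\Phi)\|_{L^1}\le C\tau|\Delta|$, so (15) also holds for $\widetilde\Phi$. ∎

**Theorem D.2.** Fix either loss and $\Lambda>0$. Consider
$$y_1'=S,\qquad y_2'=y_1^2+p,\qquad y(0)=0,\qquad P=[-1,1],$$
with exact data from $p_{\mathrm o}=0$. There is $c>0$ such that the following holds for all small $\tau$. Let $\mathcal T$ be any linear map from $L^\infty(0,T)$ to Lipschitz functions with
$$\|(\mathcal TS)'\|_\infty\le\Lambda\tau^{-1/2}\|S\|_\infty\quad\text{for all }S.$$
Then for some step input with $|S|\le1$, the minimizer $\hat p$ of the loss computed with $\mathcal TS$ satisfies $|\hat p-p_{\mathrm o}|\ge c\tau$.

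*Proof.* Let $U$ and $\widehat U$ be the primitives of $S$ and $\mathcal TS$ that vanish at $0$. Put $\sigma=\int t^2\,d\mu$ and $w(s)=\int_{(s,T]}t\,\mu(dt)$. The smoothed loss is quadratic in $p$, and $\hat p$ is the projection onto $[-1,1]$ of
$$\frac1\sigma\int_0^Tw\,\big(U^2-\widehat U^2\big).\tag{18}$$
The weight $w$ is nonnegative and bounded. It is bounded away from zero on $[0,3T/4]$.

Divide $[0,T]$ into $n$ cells of length $\lambda=T/n$, where $4$ divides $n$. Let $H_i$ equal $1$ on the first half of cell $i$, $-1$ on its second half, and $0$ elsewhere. Group the cells into $n/2$ consecutive pairs.

Consider the polytope of those $a\in[-1,1]^n$ for which $\mathcal T(\sum_ia_iH_i)$ has integral zero over every pair. It contains $0$, so it has an extreme point $a$. At least $n/2$ coordinates of $a$ equal $\pm1$. Otherwise the $n/2$ linear constraints would have a nonzero solution supported on the other coordinates, contradicting extremality. Set $S=\sum_ia_iH_i$.

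At least $n/4$ cells with $|a_i|=1$ lie in $[0,3T/4]$. On each of them $\int U^2=\lambda^3/12$. Hence $\int wU^2\ge c_1\lambda^2$.

The continuous function $\mathcal TS$ has a zero in each pair of cells, so $|\mathcal TS|\le2\Lambda\lambda/h$. Since $\widehat U$ vanishes at the endpoints of each pair, $|\widehat U|\le4\Lambda\lambda^2/h$.

Thus (18) is at least $(c_1\lambda^2-c_2\lambda^4/\tau)/\sigma$, where $c_1,c_2$ depend only on $\mu$, $T$ and $\Lambda$. Fix $\epsilon>0$ with $c_2\epsilon^2\le c_1/2$. For small $\tau$ we can choose $n$ with $\epsilon h/2\le\lambda\le\epsilon h$. Then (18) is at least $c_1\epsilon^2\tau/(8\sigma)$. ∎

For this system $L(p)=\sigma p^2$ for every input, so Theorem D.1 gives an error $O(\tau)$ uniformly over $|S|\le1$. Flux-corrected heat smoothing therefore attains the optimal order.
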